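# Two-Sided Relative Error Bounds for Importance Sampling Combined with Temporal Differences

Claude

*Autonomous unpublished manuscript*

Randhawa and Juneja [2004] combined importance sampling with the temporal difference method TD(λ) to estimate the expected reward to absorption of a finite Markov chain. They proved convergence, without a rate, when λ keeps the damped likelihood ratios bounded. We replace their condition by a spectral one, which is exact for mean square convergence in problems with nonnegative rewards and positive values. For such problems, with zero initial estimates and deterministic step-sizes, our main theorem bounds the relative error from above and below after any number of iterations; the upper bound needs small, nonincreasing steps. The bounds are governed by the visit probabilities along a typical path of the zero-variance chain, rather than by the least visited state. We apply them to overflow at level $B$ in a stable Jackson network with a unique bottleneck. For every λ < 1 and every state-independent change of measure that keeps the possible transitions, overloads the bottleneck and leaves the other queues stable, the combined method reaches a fixed relative $L^r$ error with work polynomial in $B$. Here $r>1$ depends on λ, and $r=2$ for small λ. For almost all of these changes of measure, importance sampling alone needs exponentially many samples.

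Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Probabilistic algorithms (including Monte Carlo)*; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Importance sampling, temporal differences, rare events, relative error, Jackson networks

## 1. INTRODUCTION

Importance sampling (IS) can make a rare event cheap to simulate, but it leaves little room for error in the change of measure. Overflow of the total population of a Jackson network is the standard illustration. The change of measure of Parekh and Walrand [1989], called P&W below, can fail for two queues in tandem (Glasserman and Kou [1995]). In that model no other state-independent choice is asymptotically efficient (de Boer [2006]).

Randhawa and Juneja [2004] proposed to reduce this sensitivity by combining IS with TD(λ). Their Theorem 4.3 states that the two resulting algorithms, TDIS and ITDIS, converge almost surely and in mean square if $\lambda^m$ times the likelihood ratio of the first $m+1$ transitions is bounded uniformly in $m$. As they point out, the theorem gives no rate, so it does not distinguish their method from naive simulation. Their experiments led them to suggest that the method may be fast under any change of measure that gives enough weight to the likely paths to the rare event.

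In this paper we make that theorem quantitative and prove a precise form of the suggestion. Our contributions are the following.

(1) We prove mean square convergence whenever $\lambda^2\,\mathrm{sp}(M)<1$, where $\mathrm{sp}(M)$ is the spectral radius of the second moment matrix of the likelihood ratio. This covers deterministic and visit-count Robbins-Monro step-sizes. For nonnegative rewards and positive values, the condition cannot be weakened (Theorem 3.1).

(2) For nonnegative rewards, positive values, zero initial estimates and deterministic step-sizes, we bound the relative error from both sides at every iteration (Theorem 3.3). The upper bound needs small, nonincreasing steps. The central quantity is a sum Θ of reciprocal visit probabilities along the zero-variance chain. The number of states, the size of the value being estimated and the smallest visit probability do not enter as separate factors.

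(3) We determine, up to polynomial factors in the buffer size $B$, the number of iterations needed for overflow in a stable Jackson network with a unique bottleneck (Theorem 4.2). This holds for every λ < 1, in a suitable $L^r$ norm, and for every change of measure with the same possible transitions and probabilities bounded below. The number is polynomial on an open set of state-independent changes of measure containing P&W. Almost everywhere on this set, IS alone needs exponentially many samples, as does TD(λ) with no change of measure (Proposition 4.3).

The closest later work concerns off-policy TD learning. Yu [2012, 2015] proved almost sure convergence of related algorithms with unbounded traces, and we claim no novelty for the almost sure part of Theorem 3.1. Its spectral condition is the analogue of a known criterion for Monte Carlo linear solvers (see Ji et al. [2013]). Chen et al. [2021] gave finite-sample bounds for multistep methods, and Peng [2026] gave nearly minimax bounds for the one-step method. Both treat absolute error in discounted problems, with sample sizes that grow with the reciprocal of the smallest stationary probability. In the overflow problem, both the target value and the smallest visit probability can be exponentially small, so bounds of that type do not give polynomial efficiency. Our proof writes the bias as the survival probability of a particle, a device also used by Peng [2026].

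Cheng and Weare [2024] showed that least-squares TD can attain relative accuracy for rare events at polynomial cost. They bound the asymptotic variance, and their polynomial bound requires every state to be sampled at a nearly uniform rate. The idea that coverage of states can replace coverage of paths appears in Liu et al. [2018], and Zhao and Chen [2025] applied it to tandem queues. Our Corollary 3.4 is in the spirit of the sample size theorem of Chatterjee and Diaconis [2018] for plain IS.

Efficient estimators of other kinds are known for Jackson networks. They use state-dependent IS (Dupuis et al. [2007]), splitting (Blanchet et al. [2011]) or time reversal (Blanchet [2013]). We do not improve on their running times.

Section 2 sets out the framework. Section 3 states the general results and Section 4 treats Jackson networks. Section 5 discusses limitations. The longer proofs are in the Appendix.

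## 2. MATHEMATICAL FRAMEWORK AND THE COMBINED METHODS

Let $(X_n)$ be a Markov chain with transition matrix $P=(p_{xy})$ on a finite set $\mathcal S$, partitioned into interior states $\mathcal I$ and absorbing states $\mathcal A$. Assume that $\mathcal A$ can be reached from every state, and let τ be its hitting time. For one-step rewards $g$, the value function is
$$J(x)=E_x\sum_{n<\tau}g(X_n,X_{n+1}).$$
Functions on $\mathcal I$ are extended by zero to $\mathcal A$, and $P_{\mathcal I}$ is the restriction of $P$ to $\mathcal I$.

The simulation uses a matrix $P'$ with $p'_{xy}>0$ whenever $p_{xy}>0$. Its expectation is $\bar E$, and
$$L_m=\prod_{n<m}p_{X_nX_{n+1}}/p'_{X_nX_{n+1}}.$$
Fix $\lambda\in[0,1]$. For a path and a vector $v$, define
$$\Delta(v)=\sum_{m<\tau}\lambda^mL_{m+1}\big[g(X_m,X_{m+1})+v(X_{m+1})-v(X_m)\big]\qquad\text{(TDIS)},$$
$$\Delta(v)=\sum_{m<\tau}\lambda^mL_{m+1}\big[g(X_m,X_{m+1})+(1-\lambda)v(X_{m+1})\big]-v(X_0)\qquad\text{(ITDIS)}.$$

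Iteration $t$ generates an independent path under $P'$ from a fixed initial distribution. Let $\chi_t(x)$ be the indicator that this path visits $x$. Let $\Delta_{t,x}$ be Δ computed on the part of the path that starts at the first such visit. Starting from a deterministic $J_0$, the algorithms set
$$J_{t+1}(x)=J_t(x)+\gamma_t(x)\chi_t(x)\Delta_{t,x}(J_t).\tag{1}$$
Our results hold for both algorithms.

Write $q(x)=E\chi_t(x)$ and $Q=\mathrm{diag}(q)$. We assume $q>0$ on $\mathcal I$, which is automatic if the initial distribution has full support. Let $\mathcal F_t$ be the history before iteration $t$. Given $\mathcal F_t$ and $\chi_t(x)=1$, the segment used in (1) is a $P'$-path from $x$, by the strong Markov property.

LEMMA 2.1. *Let $K=(1-\lambda)\sum_{m\ge0}\lambda^mP_{\mathcal I}^{m+1}$. Then $\bar E_x\Delta(v)=\big((K-I)(v-J)\big)(x)$.*

PROOF. The variable $W=\sum_{m<\tau}\lambda^mL_{m+1}$ satisfies $\bar E_xW\le E_x\tau<\infty$, so we may take expectations term by term. The vector of mean one-step rewards is $(I-P_{\mathcal I})J$, and $\sum_m\lambda^mP_{\mathcal I}^m(I-P_{\mathcal I})=I-K$. The mean is therefore $(I-K)(J-v)$ for TDIS and $(I-K)J+Kv-v$ for ITDIS. □

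## 3. CONVERGENCE AND ERROR BOUNDS FOR TDIS AND ITDIS

### 3.1 The Range of Mean Square Convergence

Let $M=(p_{xy}^2/p'_{xy}:x,y\in\mathcal I)$, with $0/0=0$.

THEOREM 3.1. (a) *Suppose $\lambda^2\,\mathrm{sp}(M)<1$. Let $\gamma_t(x)\in[0,1]$ be $\mathcal F_t$-measurable. Suppose that, for a constant $C_0$ and every $x$, almost surely $\sum_t\gamma_t(x)=\infty$ and $\sum_t\gamma_t(x)^2\chi_t(x)\le C_0$. Then $J_t\to J$ almost surely and in mean square.*

(b) *Suppose $\lambda^2\,\mathrm{sp}(M)\ge1$, $g\ge0$, $J>0$ on $\mathcal I$ and $J_0=0$. Let $\gamma_t(x)=\gamma_t\in(0,1/2)$ be deterministic. Then $\max_xE(J_t(x)-J(x))^2=\infty$ for every $t\ge1$.*

To compare this with the earlier condition, suppose that $\lambda>0$ and $\lambda^mL_{m+1}1\{m<\tau\}\le C$ for all $m$. Then
$$(M^{m+1}\mathbf 1)(x)=E_x[L_{m+1};\tau>m+1]\le C\lambda^{-m}(P_{\mathcal I}^{m+1}\mathbf 1)(x),$$
so $\lambda\,\mathrm{sp}(M)\le\mathrm{sp}(P_{\mathcal I})<1$. Thus Theorem 3.1(a) applies even to $\sqrt\lambda$. In the first experiment of Randhawa and Juneja [2004], the guaranteed range $\lambda\le0.271$ extends at least to $\lambda\le0.52$.

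### 3.2 Relative Error After Finitely Many Iterations

For the rest of Section 3 and in Section 4 we assume the following:

- $g\ge0$, and $J>0$ on $\mathcal I$;
- $J_0=0$;
- the step-sizes $\gamma_t(x)=\gamma_t\in(0,1]$ are deterministic and common to all states.

Put $\Gamma_t=\sum_{j<t}\gamma_j$, and let $\|\cdot\|_r$ be the $L^r$ norm of a random variable.

The *zero-variance chain* has transition probabilities $p^*_{xy}=p_{xy}J(y)/J(x)$ on $\mathcal I$ and is killed with the remaining probability. Write $\mathbf P^*$ and $E^*$ for its law and expectation, and $X_0,\dots,X_{\zeta-1}$ for the states it visits. If $J$ is the probability of absorption in a given set, this is the original chain conditioned on that event.

Mark time 0, and mark each later time before ζ independently with probability $1-\lambda$. Define
$$H=\max_xE^*_x\zeta,\qquad \Theta=\sum_{n\text{ marked}}\frac1{q(X_n)},\qquad \psi_x(u)=E^*_x\min(1,\Theta/u).$$
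The matrix $(p^*_{xy})$ is similar to $P_{\mathcal I}$, so $H<\infty$. We measure the relative noise of one update by $\sigma_r=\max_x(\bar E_xV^r)^{1/r}$, where
$$V=1+\frac1{J(X_0)}\sum_{m<\tau}\lambda^mL_{m+1}\big[g(X_m,X_{m+1})+J(X_{m+1})+J(X_m)\big].$$

LEMMA 3.2. (a) *If $\lambda^2\,\mathrm{sp}(M)<1$, then $\bar E_xW^2<\infty$ for all $x$, and $\sigma_2<\infty$.*

(b) *Suppose $p'_{xy}\ge\eta>0$ whenever $x\in\mathcal I$ and $p_{xy}>0$. If $r>1$ and $\lambda<\eta^{1-1/r}$, then*
$$\sigma_r\le1+\frac{2}{\eta^{1-1/r}-\lambda}.$$

PROOF. (a) We have $\bar E_x[L_{m+1}^2;m<\tau]\le C(M^m\mathbf 1)(x)$. Apply Minkowski's inequality, and note that $V\le1+CW$.

(b) For $F\ge0$,
$$\sum_yp'_{xy}\Big(\frac{p_{xy}F(y)}{p'_{xy}}\Big)^r\le\eta^{1-r}\Big(\sum_yp_{xy}F(y)\Big)^r.$$
The last sum equals $2J(x)$ for $F(y)=g(x,y)+J(y)+J(x)$, and it is at most $J(x)$ for $F=J$. Condition backwards along the path, using the first choice once and the second $m$ times. The $m$th term of $V-1$ then has $L^r$ norm at most $2\lambda^m\eta^{-(1-1/r)(m+1)}$. Sum over $m$. □

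Every λ < 1 satisfies the condition in (b) for some $r\in(1,2]$. We can now state the main result.

THEOREM 3.3. *Let $\beta_t(x)=1-EJ_t(x)/J(x)$ be the relative bias.*

(a) *For every $\lambda\in[0,1]$, $x\in\mathcal I$ and $t\ge1$,*
$$E^*_x\big(1-\Gamma_t/\Theta\big)^+\le\beta_t(x)\le\psi_x(\Gamma_t).\tag2$$

(b) *Let $r\in(1,2]$. Suppose that the step-sizes are nonincreasing and that $\delta=4\sigma_r(\gamma_0^{r-1}H)^{1/r}<1$. Then, for $0\le s<t$,*
$$\beta_t(x)\le\Big\|\frac{J_t(x)}{J(x)}-1\Big\|_r\le\beta_t(x)+\frac{\delta}{1-\delta}\min\Big\{1,\ \Big(\frac{\gamma_s}{\gamma_0}\Big)^{r-1}+\psi_x(\Gamma_t-\Gamma_s)\Big\}^{1/r}.\tag3$$

If $\gamma_t\downarrow0$ and $\Gamma_t\to\infty$, the right side of (3) tends to zero on letting first $t$ and then $s$ grow. For a fixed accuracy, the theorem shows that the run length is governed by a quantile of Θ.

COROLLARY 3.4. *Let $0<\varepsilon<1$ and $\Theta_\varepsilon=\inf\{u:\mathbf P^*_x(\Theta>u)\le\varepsilon\}$.*

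(a) *Let $r\in(1,2]$ and $\sigma_r<\infty$. Use the constant step-size $\gamma=(\varepsilon/(8\sigma_r))^{r/(r-1)}H^{-1/(r-1)}$. Then the relative $L^r$ error at $x$ is at most $3\varepsilon$ for all $t\ge\Theta_\varepsilon/(\varepsilon\gamma)$.*

(b) *For any step-sizes as above, the relative $L^1$ error at $x$ exceeds $\varepsilon/2$ as long as $\Gamma_t<\Theta_\varepsilon/2$, and in particular for $t<\Theta_\varepsilon/2$.*

PROOF. In (a), $\delta=\varepsilon/2$ and $\psi_x(\Gamma_t)\le\varepsilon+\Theta_\varepsilon/\Gamma_t\le2\varepsilon$. In (b), (2) gives $\beta_t(x)\ge\frac12\mathbf P^*_x(\Theta>2\Gamma_t)>\varepsilon/2$. □

*Example* 3.5. For $r=2$ the theorem asks for steps of order $1/H$. This order cannot be improved in general. Take one interior state with $p_{xx}=1-1/H$, $H\ge4$, $p'_{xx}=1/2$ and reward 1 on absorption. Let $\lambda=0$, so that $\sigma_2<4$. Under ITDIS with constant step γ, the iterates are nonnegative and
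$$EJ_{t+1}^2\ge\big[(1-\gamma/H)^2+\gamma^2(1-1/H)^2\big]EJ_t^2.$$
The bracket exceeds 1 when $\gamma\ge4/H$, and the mean square error then tends to infinity.

## 4. OVERFLOW IN A JACKSON NETWORK

Consider $d\ge2$ single-server queues with external arrival rates $\nu_i$, service rates $\mu_i$ and routing probabilities $b_{ij}$, where $b_{ii}=0$. Every queue receives traffic and every customer eventually leaves. Let $a_i$ be the total arrival rate at queue $i$, and let $\rho_i=a_i/\mu_i$. We assume that the network is stable with a unique bottleneck:
$$\rho_i<\rho:=\rho_1<1\qquad(i>1).$$
For a vector $x$ of queue lengths, put $|x|=\sum_ix_i$ and $|x|_\perp=|x|-x_1$. Let $e_1=(1,0,\dots,0)$.

Let $P$ be the jump chain and let $B\ge3$. The interior consists of the states with $0<|x|<B$ and a copy $o$ of the empty state. Every iteration starts at $o$. The chain is absorbed when it empties or reaches $|x|=B$, and it earns reward 1 in the latter case only. Thus $J(o)$ is the probability of overflow in a busy period.

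*Definition* 4.1. A family of matrices $P'$, one for each $B$, is *admissible* if its possible transitions are those of $P$ and each has probability at least η, where $\eta>0$ does not depend on $B$.

It is *overloading* if, in addition, it is the jump chain of a fixed Jackson network $(\nu',\mu',b')$ for which the solution of
$$a_i'=\nu_i'+\mu_1'b'_{1i}+\sum_{j>1}a_j'b'_{ji}\qquad(i>1)$$
satisfies
$$a_i'<\mu_i'\quad(i>1),\qquad\qquad \nu_1'+\sum_{j>1}a_j'b'_{j1}>\mu_1'.\tag4$$

In words, if server 1 never idles, then the other queues are stable and queue 1 receives more than it can serve. These are open conditions on the positive transition rates.

Let $T_B(\varepsilon)$ be the least $t$ for which some deterministic step-sizes in $(0,1]$ give $\|J_t(o)/J(o)-1\|_r\le\varepsilon$. Put
$$q_B=\min_{1\le j<B}q(je_1).$$

THEOREM 4.2. *Let $P'$ be admissible and $0\le\lambda<1$. Choose $r\in(1,2]$ with $\lambda<\eta^{1-1/r}$, and let $0<\varepsilon<(1-\lambda)/4$. There is a constant $C$, independent of $B$, such that the following hold for all large $B$.*

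(a) $B^{-C}/q_B\le T_B(\varepsilon)\le B^C/q_B$.

(b) *If $P'$ is overloading, then $T_B(\varepsilon)\le B^C$, and an iteration has at most $CB$ transitions on average.*

(c) *The P&W change of measure is overloading, and for it $T_B(\varepsilon)\le CB^{r/(r-1)}(\log B)^{d-1}$.*

*The upper bounds are attained with constant step-sizes.*

By (a), polynomially many iterations suffice if and only if the states $je_1$ are all visited with at least inverse polynomial probability.

All updates of an iteration can be computed in one backward pass along its path, and only visited states need to be stored. So under P&W with $\lambda<\sqrt\eta$, a fixed relative mean square error costs $O(B^3(\log B)^{d-1})$ expected operations, although there are of order $B^d$ states. This includes the networks for which Randhawa and Juneja [2004] showed that the P&W estimator has infinite variance.

The next result shows that both ingredients of the combination are needed.

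PROPOSITION 4.3. (a) *If $P'=P$, then in the setting of Theorem 4.2, $T_B(\varepsilon)\ge B^{-C}\rho^{-B}$ for all large $B$.*

(b) *Let $P'$ be the jump chain of a fixed Jackson network with the same possible transitions as $P$. Suppose that $\sum_i\nu_i'/\mu_1'$ differs from its P&W value. Then there is $c>0$ such that the plain IS estimator based on at most $e^{cB}$ paths, divided by $J(o)$, tends to zero in probability as $B\to\infty$.*

## 5. POTENTIAL DRAWBACKS AND OPPORTUNITIES

Theorem 3.3 requires deterministic step-sizes shared by all states. For the visit-count step-sizes common in practice, we prove convergence but no rate.

The upper and lower run lengths in Corollary 3.4 differ by a factor polynomial in $H$, $\sigma_r$ and $1/\varepsilon$, and we do not claim that the powers of $B$ in Theorem 4.2 are optimal. Our mean square bounds for networks require $\lambda<\sqrt\eta$. For larger λ we control a lower moment, and the power of $B$ in our bound grows as λ approaches 1.

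Networks with several bottlenecks are not covered. Theorem 3.3 still applies to them, but its use would require new estimates of Θ.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Results Used in the Proofs

**Stochastic approximation** (Bertsekas and Tsitsiklis [1996, Proposition 4.4]). Let the matrix $K$ be a contraction in a weighted maximum norm, and let
$$z_{t+1}(x)=(1-\alpha_t(x))z_t(x)+\alpha_t(x)\big((Kz_t)(x)+w_t(x)\big).$$
Suppose that $\alpha_t(x)\in[0,1]$ is $\mathcal F_t$-measurable, with $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ almost surely. Suppose also that $E[w_t(x)|\mathcal F_t]=0$ and $E[w_t(x)^2|\mathcal F_t]\le C(1+\|z_t\|^2)$. Then $z_t\to0$ almost surely.

**Martingale moments** (von Bahr and Esseen [1965]). For real martingale differences $D_j$ and $1\le r\le2$, we have $E|\sum_jD_j|^r\le2\sum_jE|D_j|^r$.

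**Jackson networks.** A stable network has stationary law proportional to $\prod_i\rho_i^{x_i}$. Let $\Lambda(x)$ be the total jump rate at $x$. By the cycle formula, the jump chain visits $x$ on average $\prod_i\rho_i^{x_i}\Lambda(x)/\Lambda(0)$ times between successive visits to 0. The network is also geometrically ergodic (Fayolle et al. [1993]), so the number of jumps between successive visits to 0 has an exponentially decaying tail.

### A.2 Proof of Theorem 3.1

*Part* (a). Put $z_t=J_t-J$, and let $\|\cdot\|$ be the maximum norm with weights $w(x)=E_x\tau$. Since $P_{\mathcal I}w=w-\mathbf 1$, the matrices $P_{\mathcal I}$ and $K$ have norm at most some $\kappa<1$. The bound on $W$ in Lemma 3.2(a) does not involve the rewards, and it gives
$$\bar E_x\Delta(v)^2\le C(1+\|v-J\|^2).\tag5$$
Also $q(x)E\sum_t\gamma_t(x)^2=E\sum_t\gamma_t(x)^2\chi_t(x)\le C_0$. By Lemma 2.1, the first result of Section A.1 applies with $\alpha_t(x)=\gamma_t(x)q(x)$. Hence $z_t\to0$ almost surely.

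By dominated convergence, it remains to prove $E\sup_t\|z_t\|^2<\infty$. We use a Gronwall argument along stopping times. Let
$$\xi_t(x)=\chi_t(x)\big[\Delta_{t,x}(J_t)-((K-I)z_t)(x)\big].$$
This is a martingale difference. By (5), its conditional second moment is at most $C(1+\|z_t\|^2)E[\chi_t(x)|\mathcal F_t]$.

Fix $n$, $\epsilon>0$ and a stopping time $T\le n$. Let $T'$ be the smaller of $n$ and the first $t>T$ at which $\sum_{T\le s<t}\sum_x\gamma_s(x)^2\chi_s(x)\ge\epsilon$. Define
$$Z=1+\max\{\|z_t\|^2:t=T\text{ or }T<t<T'\},$$
$$N_t(x)=\sum_{T\le s<t\wedge T'}\gamma_s(x)1\{\gamma_s(x)^2<\epsilon\}\xi_s(x).$$
By (5) and the finiteness of $n$, we have $EZ<\infty$.

For $T\le s<T'-1$, every update actually made has $\gamma_s(x)^2<\epsilon$. For these $s$, the vector $f_s=z_s-N_s$ therefore obeys
$$f_{s+1}(x)=\big(1-\gamma_s(x)\chi_s(x)\big)f_s(x)+\gamma_s(x)\chi_s(x)\big(Kf_s+(K-I)N_s\big)(x).$$
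By induction, $\|f_t\|\le\max\{\|z_T\|,\,2\max_s\|N_s\|/(1-\kappa)\}$ for $T\le t<T'$. Doob's inequality now gives
$$EZ\le C(1+E\|z_T\|^2)+CE\sum_{T\le s<T'}\sum_x\gamma_s(x)^21\{\gamma_s(x)^2<\epsilon\}\chi_s(x)(1+\|z_s\|^2).$$
The double sum is at most $(1+|\mathcal I|)\epsilon Z$, and $C$ does not depend on ε. For a sufficiently small fixed ε we obtain $EZ\le C(1+E\|z_T\|^2)$.

The squared norm of the last step, from $T'-1$ to $T'$, is at most
$$C\sum_{T\le s<T'}\sum_x\gamma_s(x)^2\chi_s(x)\Delta_{s,x}(J_s)^2.$$
By (5), this has expectation at most $C|\mathcal I|C_0\,EZ$. Hence
$$E\max_{T\le t\le T'}\|z_t\|^2\le C(1+E\|z_T\|^2).$$
Starting from $T=0$, at most $1+|\mathcal I|C_0/\epsilon$ such blocks cover $[0,n]$. The resulting bound does not depend on $n$, which proves (a).

*Part* (b). Let $k(x)=\sum_{y\in\mathcal S}p_{xy}^2g(x,y)^2/p'_{xy}$. For both algorithms, $\Delta(0)$ is the same sum of nonnegative terms. Dropping the cross terms in its square gives
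$$EJ_1(x)^2\ge\gamma_0^2\,q(x)\sum_{m\ge0}\big((\lambda^2M)^mk\big)(x).$$
Since $J>0$, every interior state leads under $P$ to a state where $k>0$. Hence $\sum_{j<|\mathcal I|}(\lambda^2M)^jk\ge c\mathbf 1$. If the displayed series were finite for every $x$, then $\sum_m(\lambda^2M)^m\mathbf 1$ would be finite, contrary to $\lambda^2\,\mathrm{sp}(M)\ge1$. So $z_1$ is not square integrable.

All iterates are integrable, and Lemma 2.1 gives
$$E[z_t|\mathcal F_1]=\prod_{s=1}^{t-1}\big(I-\gamma_sQ(I-K)\big)z_1.$$
Each factor is invertible, because $\gamma_s<1/2$ and $Q(I-K)$ has absolute row sums at most 2. By Jensen's inequality, $z_t$ is not square integrable either. □

### A.3 Proof of Theorem 3.3

Put $u_t(x)=J_t(x)/J(x)$, $K^*_{xy}=K_{xy}J(y)/J(x)$ and $A=Q(I-K^*)$. The substochastic matrix $K^*$ is the transition matrix of the successive marked states of the zero-variance chain.

Let $\xi_t(x)$ now denote $\chi_t(x)\Delta_{t,x}(J_t)/J(x)$ minus its conditional mean given $\mathcal F_t$. By Lemma 2.1,
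$$u_t-\mathbf 1=-\Phi_{0,t}\mathbf 1+\sum_{j<t}\gamma_j\Phi_{j+1,t}\xi_j,\qquad\text{where }\ \Phi_{s,t}=\prod_{j=s}^{t-1}(I-\gamma_jA).\tag6$$
The factors $I-\gamma_jA=(I-\gamma_jQ)+\gamma_jQK^*$ are substochastic and commute. Taking expectations gives $\beta_t=\Phi_{0,t}\mathbf 1$.

*The bias.* Start a particle at $x$ at time $s$. If it is at $y$ at time $j$, it makes a $K^*$-step with probability $\gamma_jq(y)$ and otherwise waits. A step may kill it. Then $(\Phi_{s,t}\mathbf 1)(x)$ is the probability that it is alive at time $t$.

We may sample and condition on its whole itinerary $y_0,y_1,\dots$ first. The itinerary has the law of the marked states, so $\Theta=\sum_i1/q(y_i)$. Credit the particle with $1/q(y_i)$ when it completes its stay at $y_i$. Let $Z$ be its total credit at time $t$, and let π be its conditional probability of being alive then.

While the particle is alive, its expected credit at time $j$ is exactly $\gamma_j$. Its total credit never exceeds Θ, and equals Θ once it is dead. So, conditionally on the itinerary,
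$$\pi(\Gamma_t-\Gamma_s)\le EZ\le\Gamma_t-\Gamma_s,\qquad(1-\pi)\Theta\le EZ\le\Theta.$$
Solving for π and averaging over itineraries gives
$$E_x^*\Big(1-\frac{\Gamma_t-\Gamma_s}\Theta\Big)^+\le(\Phi_{s,t}\mathbf 1)(x)\le\psi_x(\Gamma_t-\Gamma_s).\tag7$$
With $s=0$ this is (2). The lower bound in (3) is Jensen's inequality.

*The noise.* Let $U_j=\max\{1,\max_{i\le j,\,y}\|u_i(y)\|_r\}$. Along a fixed path from $y$ we can write $\Delta(v)=c_0+\sum_zc_zv(z)$. For either algorithm,
$$|c_0|+\sum_z|c_z|J(z)\le J(y)V.$$
The path of iteration $j$ is independent of $J_j$. Condition on the path, apply Minkowski's inequality and then average over the path. This yields
$$E\big|\chi_j(y)\Delta_{j,y}(J_j)/J(y)\big|^r\le q(y)\sigma_r^rU_j^r.$$
Hence $E|\xi_j(y)|^r\le q(y)(2\sigma_rU_j)^r$, and every $U_j$ is finite by induction.

The matrix $\Phi_{j+1,t}$ is deterministic and substochastic, so
$$|(\Phi_{j+1,t}\xi_j)(x)|^r\le\sum_y\Phi_{j+1,t}(x,y)|\xi_j(y)|^r.$$
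This needs no independence between the updates of different states. The von Bahr–Esseen inequality applied to (6) gives
$$\|u_t(x)-1+\beta_t(x)\|_r^r\le(4\sigma_rU_{t-1})^r\sum_{j<t}\gamma_j^r(\Phi_{j+1,t}q)(x).\tag8$$

The visit probabilities cancel from this sum. Let $n=(I-K^*)^{-1}\mathbf 1$, the vector of expected numbers of marks. Then $0\le n\le H\mathbf 1$ and $An=q$, so
$$\gamma_j\Phi_{j+1,t}q=(\Phi_{j+1,t}-\Phi_{j,t})n.$$
These nonnegative vectors telescope. The sum in (8) is therefore at most $\gamma_0^{r-1}H$. Splitting it at $j=s$ and using (7) shows that it is also at most
$$\gamma_0^{r-1}H\psi_x(\Gamma_t-\Gamma_s)+\gamma_s^{r-1}H.$$

Since $0\le\beta_t\le1$, the first bound gives $\|u_t(x)\|_r\le1+\delta U_{t-1}$. By induction, $U_t\le1/(1-\delta)$ for all $t$. Inserting this and both bounds into (8) proves (3). □

### A.4 Estimates for Jackson Networks

From here on, constants do not depend on $B$. For a constant $k$, define the tube
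$$D=\{x\in\mathcal I:|x|_\perp\le k\log B\}.$$
It contains at most $C(\log B)^{d-1}$ states on each level $|x|=j$.

LEMMA A.1. *If $P'$ is admissible and $y\in D\setminus\{o\}$, then $B^{-C}\le q(y)/q(|y|e_1)\le B^C$.*

PROOF. A customer can be brought from outside to any queue in at most $d$ transitions, and taken out from any queue in at most $d$. So one customer can be relocated between any two queues in at most $2d$ transitions. To avoid absorption, remove first and then add if $|y|\ge2$, and do the reverse if $|y|=1$. Each of $y$ and $|y|e_1$ is thus reached from the other with probability at least $\eta^{2d|y|_\perp}\ge B^{-C}$. □

LEMMA A.2. *Let $P'$ be overloading. There is $c_0>0$ such that, under $P'$ from $o$, overflow has probability at least $c_0$ and each $x\in\mathcal I$ is visited at most $q(x)/c_0$ times on average. Moreover, $\bar E_o\tau\le CB$, and $q_B\ge B^{-C}$ for large $B$.*

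PROOF. Let $\phi_i$ be the probability, under $b'$, that a customer at queue $i$ ever reaches queue 1, with $\phi_1=1$. Put $w(x)=\sum_i\phi_ix_i$. Services at queues $i>1$ do not change $w$ on average. The continuous-time drift of $w$ is therefore
$$\sum_i\nu_i'\phi_i-1\{x_1>0\}\mu_1'\Big(1-\sum_jb'_{1j}\phi_j\Big)\ \ge\ \nu_1'+\sum_{j>1}a_j'b'_{j1}-\mu_1'>0.$$
Here we used $\sum_{i>1}(\nu'_i+\mu_1'b'_{1i})\phi_i=\sum_{j>1}a'_jb'_{j1}$, which follows from the equations defining $a'$ and φ.

Along the jump chain, $w$ thus has increments in $[-1,1]$ with mean at least $c$. Optional stopping gives $\bar E_o\tau\le B/c$. Also, $e^{-\kappa w(X_n)}$ is a supermartingale for a small $\kappa>0$.

Consider the network without absorption. It passes from $x$ to $x+e_1$, without returning to $x$, with probability at least $\eta^d$. From there it ever hits $x$ with probability at most $e^{-\kappa}$. So it never returns to $x$ with probability at least $c_0=\eta^d(1-e^{-\kappa})$. This bounds the number of visits to $x$ and, for $x=0$, the overflow probability.

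It remains to bound $q_B$. Let $\hat X$ be the network of queues $2,\dots,d$ obtained when server 1 never idles. It is stable by (4), and we start it in its stationary law. Drive $\hat X$ and the simulated network by the same Poisson clocks and routing decisions. Every event preserves the inequalities $X_i\le\hat X_i$ for $i>1$.

By stationarity and the boundedness of the jump rates, the probability that $|\hat X|$ exceeds $k\log B$ before time $B^2$ is at most
$$(1+CB^2)\Pr\big(|\hat X(0)|>k\log B-1\big).$$
For large $k$ this tends to zero, because the stationary law is a product of geometric laws. The absorption time in continuous time has mean at most $CB$, so it exceeds $B^2$ with probability at most $C/B$.

For large $B$, the path therefore overflows without leaving $D$ with probability at least $c_0/2$. Such a path meets every level. Each level $1\le j<B$ thus contains some $y\in D$ with $q(y)\ge c(\log B)^{1-d}$. Lemma A.1 finishes the proof. □

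We next put the P&W measure in a convenient form. Let $f_i$ be the probability, under $b$, that a customer at queue $i$ ever reaches queue 1, with $f_1=1$. Put
$$h_i=1+f_i(\rho^{-1}-1),\qquad h(x)=\prod_ih_i^{x_i}.$$
The formulas of Frater et al. [1991] for the P&W measure amount to multiplying the rate of each transition $x\to y$ by $h(y)/h(x)$. Let $N$ be the number of times $n<\tau$ at which queue 1 is empty.

LEMMA A.3. *The P&W measure is overloading. On paths from $o$ that overflow, its likelihood ratio satisfies*
$$\rho^B\le L_\tau\le C^N\rho^{B-|X_\tau|_\perp}.\tag9$$
*In particular, $J(o)\ge c\rho^B$.*

PROOF. For $i>1$ we have $f_i=\sum_jb_{ij}f_j$, and so $\mu_i'=\mu_i$. Let $\bar f=\sum_jb_{1j}f_j<1$ and $s=(\mu_1-a_1)(1-\bar f)>0$. The traffic equations give $\sum_i\nu_if_i=a_1(1-\bar f)$. It follows that
$$\sum_i\nu_i'=\sum_i\nu_i+s,\qquad\mu_1'=a_1+(\mu_1-a_1)\bar f=\mu_1-s.$$
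The traffic equations also show that $a_i'=a_ih_i$ solves the system in Definition 4.1. We have $a_i'\le a_i/\rho<\mu_i$ for $i>1$, and
$$\nu_1'+\sum_{j>1}a_j'b'_{j1}=a_1h_1=\mu_1>\mu_1'.$$
This proves (4).

The new total jump rate at $x$ is $\Lambda(x)+s1\{x_1=0\}$. Hence
$$L_\tau=\frac1{h(X_\tau)}\prod_{n<\tau:\ \text{queue 1 empty}}\Big(1+\frac s{\Lambda(X_n)}\Big).$$
Since $1\le h_i\le h_1=\rho^{-1}$, this gives (9). Finally, $J(o)=\bar E_o[L_\tau;\text{overflow}]\ge c_0\rho^B$ by Lemma A.2. □

The order $\rho^B$ of $J(o)$ is known (see Blanchet [2013]). In the rest of the proof we identify $\mathbf P^*_x$ with the law of the original path conditioned on overflow, including its final state, so that $\zeta=\tau$.

LEMMA A.4. *We have $H\le CB$ and $E^*_o[N+|X_\tau|_\perp]\le C$. If $k$ is large enough, then $\mathbf P_o^*(X_n\in D\text{ for all }n<\tau)\to1$.*

PROOF. From the empty state, any state $x$ with $0<|x|<B$ is reached before a return to 0 with probability at least $c^B$. The exponential tail in Section A.1 therefore gives $\mathbf P_x(\tau>n)\le C^Be^{-cn}$ for all $x\in\mathcal I$. A run of consecutive arrivals shows that $J(x)\ge c^B$. Thus $\mathbf P^*_x(\zeta>n)\le\min(1,C^Be^{-cn})$, and summing over $n$ gives $H\le CB$.

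Let $\theta=\max_{i>1}\rho_i/\rho<1$. By the cycle formula, a busy period visits $x$ at most $C\rho^{|x|}\theta^{|x|_\perp}$ times on average. It therefore reaches level $j$ with probability at most $C\rho^j$. We claim that
$$J(x)\le C|x|\rho^{B-|x|}\qquad(x\in\mathcal I\setminus\{o\}).\tag{10}$$

Call the $|x|$ initial customers old, and give all later arrivals preemptive priority over them. Service times are exponential, so this does not change the law of the queue lengths. The new customers form a copy of the network started empty. Their evolution splits into independent cycles, each an idle period followed by a busy period.

If old customers remain when a cycle begins, then with conditional probability at least $c$ one of them leaves within the first $d$ transitions, before any arrival. Let $G$ be the first cycle at whose end no old customer remains. Then $EG\le|x|/c$, and the network is empty at the end of cycle $G$.

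Overflow before emptying requires the new customers to number at least $B-|x|$ during one of the cycles $1,\dots,G$. The event $\{G\ge i\}$ is determined before cycle $i$, and is independent of the evolution of the new customers in that cycle. A union bound gives $J(x)\le EG\cdot C\rho^{B-|x|}$, which is (10).

Under $\mathbf P^*_o$, the mean number of visits to $x$ is the original mean multiplied by $J(x)/J(o)$. By (10) and Lemma A.3, it is at most $C|x|\theta^{|x|_\perp}$ for $x\ne o$. Summing over the states with $x_1=0$ bounds $E_o^*N$. Summing over $x\notin D$ bounds the probability of leaving $D$ by
$$CB^2\sum_{j>k\log B}(j+1)^{d-2}\theta^j,$$
which tends to zero for large $k$.

Finally, for $|y|=B$, the cycle formula and Lemma A.3 give $\mathbf P^*_o(X_\tau=y)\le C\theta^{|y|_\perp}$. This bounds $E^*_o|X_\tau|_\perp$. □

### A.5 Proofs of Theorem 4.2 and Proposition 4.3

PROOF OF THEOREM 4.2. We have $\sigma_r\le C$ by Lemma 3.2 and $H\le CB$ by Lemma A.4. Corollary 3.4(a), applied at $o$, gives
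$$T_B(\varepsilon)\le CB^{1/(r-1)}\,\Theta_{\varepsilon/3}.\tag{11}$$

(a) By Lemma A.4 and Markov's inequality, with $\mathbf P_o^*$-probability at least $1-\varepsilon/3$ the path stays in $D$ and has length at most $CB$. On this event Lemma A.1 gives $\Theta\le B^C/q_B$. Now (11) proves the upper bound.

For the lower bound, choose $j$ with $q(je_1)=q_B$. With probability at least $1/2$, the conditioned path stays in $D$. Its first state $y$ on level $j$ then satisfies $q(y)\le B^Cq_B$. That visit is marked, independently of the path, with probability $1-\lambda$. Hence
$$\mathbf P_o^*(\Theta\ge B^{-C}/q_B)\ge(1-\lambda)/2.$$
If $t\le B^{-C}/(2q_B)$, then $\Gamma_t\le t$ and (2) give $\beta_t(o)\ge(1-\lambda)/4>\varepsilon$.

(b) Combine (a) with Lemma A.2.

(c) The first assertion is in Lemma A.3. Let $Y=L_\tau1\{\text{overflow}\}/J(o)$ be the density of $\mathbf P_o^*$ with respect to the P&W law. Lemma A.3 gives $Y\le C^{1+N+|X_\tau|_\perp}$. By Lemma A.4,
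$$\lim_{R\to\infty}\ \sup_B\ \mathbf P^*_o(Y>R)=0.\tag{12}$$
Choose $R$ so that the event $F=\{Y\le R,\ X_n\in D\text{ for all }n<\tau\}$ has $\mathbf P^*_o$-probability at least $1-\varepsilon/6$ for large $B$. By Lemma A.2,
$$E_o^*[\Theta;F]\le R\,\bar E_o\sum_{n<\tau}\frac{1\{X_n\in D\}}{q(X_n)}\le\frac{R|D|}{c_0}\le CB(\log B)^{d-1}.$$
Markov's inequality gives $\Theta_{\varepsilon/3}\le CB(\log B)^{d-1}$, and (11) completes the proof. □

PROOF OF PROPOSITION 4.3. (a) For $P'=P$, the cycle formula gives $q_B\le C\rho^B$. Apply Theorem 4.2(a).

(b) Let $\tilde p$ be the P&W transition matrix, and put $\alpha(x)=\sum_y(p'_{xy}\tilde p_{xy})^{1/2}\le1$. At a state with $x_1>0$, the ratio of the probability of an external arrival to that of a service at queue 1 differs under $p'$ and $\tilde p$. Only finitely many pairs of one-step laws occur. Hence $\alpha(x)\le\alpha<1$ at all such states, for a constant α.

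Fix $\epsilon>0$. By (12) and Lemma A.4, there is $R$ such that
$$F=\{\text{overflow},\ Y\le R,\ N\le B/2\}$$
has $\mathbf P^*_o$-probability at least $1-\epsilon$ for large $B$. Each path in $F$ makes at least $B/2$ transitions from states with $x_1>0$.

Let $Y'$ be the density of $\mathbf P^*_o$ with respect to the law under $P'$. The kernel $(p'_{xy}\tilde p_{xy})^{1/2}/\alpha(x)$ is stochastic, so
$$\bar E_o[\sqrt{Y'};F]\le\sqrt R\sum_{\text{paths in }F}\ \prod_{n<\tau}\big(p'_{x_nx_{n+1}}\tilde p_{x_nx_{n+1}}\big)^{1/2}\le\sqrt R\,\alpha^{B/2}.$$

The IS estimator divided by $J(o)$ is an average of $m$ independent copies of $Y'$. The contribution of paths outside $F$ has mean at most ε. By subadditivity of the square root, the square root of the remaining contribution has mean at most $\sqrt{mR}\,\alpha^{B/2}$. This tends to zero when $m\le\alpha^{-B/2}$. Since ε was arbitrary, the result holds with $c=\frac12\log(1/\alpha)$. □
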